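# A Short Proof of the Metric Entropy Criterion for Learning Under a Family of Probability Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Vidyasagar proved that, if a family of probability measures is totally bounded or has an interior point in total variation, then a class of decision rules is learnable under the family exactly when its metric entropy is uniformly bounded. In this paper, a short proof of their theorem is given from first principles. In both cases, sufficiency is read off from one inequality for the minimum empirical risk estimator. The argument needs no VC dimension, no estimate of the unknown measure, and no second stage of learning. The further equivalence with finite VC dimension at an interior point is also proved in full, and a smaller sample size is obtained for totally bounded families.**

***Index Terms*—Decision rules, empirical risk, families of distributions, metric entropy, PAC learning, symmetrization, VC dimension.**

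## I. Introduction

In two-class pattern classification, one observes independent labeled samples and uses them to select a rule from a given class $\mathcal D$. The feature vectors are drawn from an unknown member of a known family $\mathcal P$, and nothing is assumed about how the labels depend on the features. The class is called learnable if a nearly optimal rule can be selected with high probability, from a number of samples that does not depend on the unknown distributions. This formulation grew out of the work of Vapnik and Chervonenkis [17] and Valiant [15].

If $\mathcal P$ has one member, learnability amounts to the finiteness of the covering numbers of $\mathcal D$ [2], [16]. If $\mathcal P$ contains every measure, it amounts to finite Vapnik–Chervonenkis (VC) dimension [3], [16]. In between, a uniform bound on the covering numbers is necessary, but it need not be sufficient [6]. The main theorem of Kulkarni and Vidyasagar [11] says that it is sufficient when i) $\mathcal P$ has an interior point, or ii) $\mathcal P$ is totally bounded. The present paper removes the intermediate stages from the existing proofs of both cases.

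In case i), the proof in [11] transfers the covering bound to all measures, deduces that the VC dimension is finite, and invokes the distribution-free learning theorem. The second step rests on a lower bound for covering numbers, which even the direct treatment of Coregliano and Malliaris [5] obtains from the volume of a Hamming ball. The third rests on Sauer's lemma followed by symmetrization. The net effect of the volume bound and Sauer's lemma is to exchange a constant bound on the size of a cover for a polynomial bound on the number of labelings. But symmetrization can use the cover itself, so both are omitted here.

In case ii), the proof in [11] shows that a fixed-distribution estimator tolerates small perturbations, runs one such estimator for each point of a net of $\mathcal P$, and chooses among the outputs with a second sample. An alternative proof in [11] builds a common refinement of several covers. Hopkins, Kane, Lovett, and Mahajan [10] recover the result by first estimating the unknown measure, with noisy labels handled by a separate reduction [9]. Here the covers are pooled, and the empirical risk is minimized once.

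What remains is a counting lemma for necessity and one inequality that gives sufficiency in both cases. The ideas in these two lemmas are classical. The first is due to Benedek and Itai [2] (see also [5]). The second is the double-sample argument of [17], in the covering form used by Pollard [12] and Haussler [7], combined with the exponential moment method of Hoeffding [8]. The use of mixtures in case i), and of a net of measures in case ii), comes from [11]. The contribution of this paper is the shorter route, and every step of it is proved below.

## II. Formulation and Previous Results

The setting is that of [11], and consists of the following.

- A measurable space $(X,\mathcal S)$. The set $\mathcal P^*$ of all probability measures on it carries the metric $\rho(P,Q)=\sup_{A\in\mathcal S}|P(A)-Q(A)|$.
- A nonempty class $\mathcal D$ of measurable maps $X\to\{0,1\}$.
- A nonempty family $\mathcal P\subseteq\mathcal P^*$.
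- Independent samples $z_i=(x_i,y_i)$, where $x_i$ has distribution $P\in\mathcal P$ and $y_i\in\{0,1\}$ has an arbitrary conditional distribution $P(y|x_i)$.

For $z=(x,y)$, put $\ell_D(z)=|D(x)-y|$. The risk of $D$ is $R(D)=E\ell_D$, and $R^*=\inf_{D\in\mathcal D}R(D)$. Put $d_P(D,B)=P\{x:D(x)\ne B(x)\}$. Then

$$|\ell_D(z)-\ell_B(z)|=|D(x)-B(x)|,\qquad\text{so}\qquad |R(D)-R(B)|\le d_P(D,B). \tag{1}$$

An *estimator* assigns a rule $H_m\in\mathcal D$ to each sample $z_1,\dots,z_m$.

*Definition 1:* The class $\mathcal D$ is *learnable* under $\mathcal P$ if some estimator has the following property. Given $\epsilon,\delta>0$, for all sufficiently large $m$ the inequality

$$\Pr\{R(H_m)>R^*+\epsilon\}\le\delta \tag{2}$$

holds simultaneously for all $P\in\mathcal P$ and all $P(y|x)$.

The definition in [11] asks for just one such $m$. Our proof of necessity uses only one, so the results hold for either version.

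*Definition 2:* For $\mathcal F\subseteq\mathcal D$ and $\epsilon\ge0$, an *$\epsilon$-cover* of $\mathcal F$ under $P$ is a subset of $\mathcal F$ that contains a rule within $d_P$-distance $\epsilon$ of each member of $\mathcal F$. Its least possible size is written $N(\epsilon,\mathcal F,P)$. The class $\mathcal D$ has *uniformly bounded metric entropy* (UBME) under $\mathcal P$ if

$$\overline N(\epsilon):=\sup_{P\in\mathcal P}N(\epsilon,\mathcal D,P)<\infty\qquad\text{for all }\epsilon>0.$$

*Definition 3:* A finite subset of $X$ is *shattered* if every binary labeling of it is the restriction of a rule in $\mathcal D$. The *VC dimension* of $\mathcal D$ is the supremum of the sizes of shattered sets.

The *empirical measure* of $n$ points, not necessarily distinct, gives mass $1/n$ to each. The family $\mathcal P$ is *totally bounded* if, for each $\epsilon>0$, it is covered by finitely many closed $\rho$-balls of radius $\epsilon$ centered in $\mathcal P$. The least number of balls needed is written $M(\epsilon)$.

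As in [11], the suprema over $\mathcal D$ and the events that occur are assumed to be measurable. Some such convention is needed when empirical risk is minimized over an uncountable class [3], [4]. The estimator of Section V minimizes over finite classes and needs none.

The result to be proved collects Lemma 1, Theorems 4 and 5, and Corollary 2 of [11].

*Theorem 1 ([11]):* Suppose $\mathcal P$ has an interior point or is totally bounded. Then $\mathcal D$ is learnable under $\mathcal P$ if and only if it has UBME under $\mathcal P$. In the first case, these conditions are also equivalent to learnability under $\mathcal P^*$ and to finite VC dimension. The conclusions of the first case hold as well for the family $\{(1-\eta)P_0+\eta P:0\le\eta\le\lambda,\ P\in\mathcal P^*\}$, where $P_0\in\mathcal P^*$ and $0<\lambda\le1$.

## III. Two Basic Estimates

The first estimate gives necessity for every family $\mathcal P$.

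*Lemma 1:* If (2) holds with $\delta=1/2$ for all $P\in\mathcal P$ and all $P(y|x)$, then $\overline N(2\epsilon)\le2^{m+1}$. Hence learnability implies UBME.

*Proof:* Fix $P\in\mathcal P$, and let $D_1,\dots,D_K\in\mathcal D$ be pairwise more than $2\epsilon$ apart. Let $E_j$ be the set of $(x_1,\dots,x_m)$ on which the estimator, given the labels $D_j(x_i)$, returns a rule within $\epsilon$ of $D_j$. For these labels $R^*=0$ and $R(H_m)=d_P(H_m,D_j)$, so $P^m(E_j)\ge1/2$.

For fixed $(x_1,\dots,x_m)$, the estimator has at most $2^m$ possible outputs, and each is within $\epsilon$ of at most one $D_j$. Thus $\sum_j\mathbf 1_{E_j}\le2^m$, and integration gives $K\le2^{m+1}$. A collection with $K$ as large as possible is a $2\epsilon$-cover. □

The second estimate is the only probabilistic tool needed for sufficiency.

*Lemma 2:* Let $\mathcal F\subseteq\mathcal D$ be nonempty and let $\alpha\ge0$. Suppose $N(\alpha,\mathcal F,U)\le N$ for every empirical measure $U$ of $2m$ points. Let $H_m$ minimize $\sum_{i=1}^m\ell_D(z_i)$ over $D\in\mathcal F$. Then, for every distribution of $(x,y)$ and every $s>0$,

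$$\Pr\Big\{R(H_m)>\inf_{B\in\mathcal F}R(B)+2\alpha+s\Big\}\le Ne^{-ms^2/8}. \tag{3}$$

*Proof:* Fix $B\in\mathcal F$ and put $g_D=\ell_D-\ell_B$. Since $\sum_i g_{H_m}(z_i)\le0$,

$$m\,[R(H_m)-R(B)]\le Z:=\sup_{D\in\mathcal F}\sum_{i=1}^m\,[Eg_D-g_D(z_i)].$$

Let $z_1',\dots,z_m'$ be an independent copy of the sample, and put $a_i(D)=g_D(z_i')-g_D(z_i)\in[-2,2]$. Let $\sigma_1,\dots,\sigma_m$ be independent fair signs, independent of both samples. For $t>0$,

$$Ee^{tZ}\le E\sup_{D\in\mathcal F}e^{t\sum_i a_i(D)}=E\sup_{D\in\mathcal F}e^{t\sum_i\sigma_ia_i(D)}.$$

The inequality is Jensen's. The equality holds because exchanging $z_i$ and $z_i'$ changes the sign of $a_i$ and preserves the joint distribution.

Now fix both samples, and take an $\alpha$-cover $\mathcal C$ of $\mathcal F$, of size at most $N$, under the empirical measure of their $2m$ feature vectors. By (1), replacing $D$ with a nearest member of $\mathcal C$ changes $\sum_i\sigma_ia_i(D)$ by at most $2m\alpha$. Bound the maximum over $\mathcal C$ by the sum, and use $\cosh u\le e^{u^2/2}$. The average of the last supremum over the signs is then at most

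$$e^{2m\alpha t}\sum_{C\in\mathcal C}\ \prod_{i=1}^m\cosh\big(ta_i(C)\big)\le Ne^{2m\alpha t+2mt^2}.$$

The right side therefore bounds $Ee^{tZ}$. Markov's inequality with $t=s/4$ gives $\Pr\{Z>m(2\alpha+s)\}\le Ne^{-ms^2/8}$. Letting $R(B)$ decrease to its infimum yields (3). □

## IV. Families with an Interior Point

Here Lemma 2 is applied to the whole class $\mathcal D$. All that is required of $\mathcal P$ is that, for some $P_0\in\mathcal P^*$ and $0<\lambda\le1$,

$$(1-\lambda)P_0+\lambda U\in\mathcal P\quad\text{for every empirical measure }U. \tag{4}$$

These mixtures are within distance $\lambda$ of $P_0$, so (4) holds for small $\lambda$ if $P_0$ is an interior point. It also holds for the family of mixtures in Theorem 1.

*Theorem 2:* Under (4), the following statements are equivalent.

1) $\mathcal D$ is learnable under $\mathcal P$.
2) $\mathcal D$ has UBME under $\mathcal P$.
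3) $\mathcal D$ is learnable under $\mathcal P^*$.

*Proof:*

"3) ⇒ 1) ⇒ 2)" Use $\mathcal P\subseteq\mathcal P^*$ and Lemma 1.

"2) ⇒ 3)" If $Q$ is the mixture in (4), then $d_U\le d_Q/\lambda$. Hence

$$N(\alpha,\mathcal D,U)\le\overline N(\lambda\alpha)\quad\text{for every empirical measure }U. \tag{5}$$

Apply Lemma 2 with $\mathcal F=\mathcal D$, $\alpha=\epsilon/4$, and $s=\epsilon/2$. For every distribution of $(x,y)$,

$$\Pr\{R(H_m)>R^*+\epsilon\}\le\overline N(\lambda\epsilon/4)\,e^{-m\epsilon^2/32},$$

and the right side tends to zero. □

This proves the entropy criterion at an interior point. It remains to restate it in terms of the VC dimension, which is the only place where the lemma of Sauer [13] and Shelah [14] enters. Its usual inductive proof is included. For the converse, binary digits take the place of a volume estimate; the same device appears in [1] and in [11, Example 1].

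*Corollary 1:* Under (4), the statements of Theorem 2 hold if and only if $\mathcal D$ has finite VC dimension.

*Proof:*

"*Only if*" Suppose $2^K$ points are shattered, and index them by the binary strings of length $K$. For each $j\le K$, choose a rule that labels every one of these points by its $j$th digit. Under the empirical measure of the points, these $K$ rules are pairwise at distance $1/2$. No rule is within $1/5$ of two of them, so $K\le\overline N(\lambda/5)$ by (5).

"*If*" We claim that a set $V\subseteq\{0,1\}^n$ that shatters no $d+1$ coordinates has at most $(n+1)^d$ elements. This is clear if $n=0$ or $d=0$. Otherwise, let $V'$ and $V''$ be the sets of strings of length $n-1$ having at least one extension and two extensions in $V$, respectively. Then $V'$ shatters no $d+1$ coordinates. Also, $V''$ shatters no $d$ coordinates, since $V$ would shatter these together with the last. By induction on $n$,

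$$|V|=|V'|+|V''|\le n^d+n^{d-1}\le(n+1)^d.$$

Thus if $\mathcal D$ has VC dimension $d$, Lemma 2 applies with $\mathcal F=\mathcal D$, $\alpha=0$, $s=\epsilon$, and $N=(2m+1)^d$. The bound (3) tends to zero, which gives statement 3). □

## V. Totally Bounded Families

Here Lemma 2 is applied to a finite subclass, which serves as its own cover.

*Theorem 3:* If $\mathcal P$ is totally bounded, then $\mathcal D$ is learnable under $\mathcal P$ if and only if it has UBME under $\mathcal P$.

*Proof:*

"*Only if*" Apply Lemma 1.

"*If*" Given $\epsilon>0$, take $M(\epsilon/4)$ measures $P_i\in\mathcal P$ such that every $P\in\mathcal P$ is within $\epsilon/4$ of one of them. Take a smallest $\epsilon/4$-cover of $\mathcal D$ under each $P_i$, and let $\mathcal F_\epsilon$ be the union of these covers. Given $P\in\mathcal P$ and $D\in\mathcal D$, choose $P_i$ nearest to $P$, and then the rule $B$ of the $i$th cover nearest to $D$ under $P_i$. We have

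$$d_P(D,B)\le d_{P_i}(D,B)+\rho(P,P_i)\le\epsilon/2.$$

By (1), the least risk in $\mathcal F_\epsilon$ is at most $R^*+\epsilon/2$. So for any finite $\mathcal F$ with $\mathcal F_\epsilon\subseteq\mathcal F\subseteq\mathcal D$, Lemma 2 with $\alpha=0$ and $s=\epsilon/2$ gives

$$\Pr\{R(H_m)>R^*+\epsilon\}\le|\mathcal F|\,e^{-m\epsilon^2/32}. \tag{6}$$

To obtain one estimator for all accuracies, list the members of $\mathcal F_1,\mathcal F_{1/2},\mathcal F_{1/3},\dots$ in a single sequence. Let $\mathcal F$ consist of the first $m$ terms, with ties broken in the order of the list. For each $\epsilon=1/k$, (6) then applies for all large $m$, and its right side is at most $me^{-m\epsilon^2/32}\to0$. □

Theorems 2 and 3 and Corollary 1 together prove Theorem 1.

The last proof also gives a sample size. Taking $\mathcal F=\mathcal F_\epsilon$ in (6) shows that (2) holds as soon as

$$m\ge\frac{32}{\epsilon^2}\ln\frac{M(\epsilon/4)\,\overline N(\epsilon/4)}{\delta}.$$

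Since $M$ and $\overline N$ are nonincreasing, this is smaller than the size

$$\frac{128}{\epsilon^2}\ln\frac{2\overline N(\epsilon/8)}{\delta}+\frac{32}{\epsilon^2}\ln\frac{M(\epsilon/8)}{\delta}$$

given in [11] for the two-stage estimator.

## VI. Conclusions

Sufficiency in both cases of the theorem of Kulkarni and Vidyasagar has been derived from the single inequality (3). An interior point supplies covers of the whole class under every empirical measure. Total boundedness supplies a finite subclass that always contains a nearly optimal rule. In either case, one minimization of the empirical risk succeeds with $(32/\epsilon^2)\ln(K/\delta)$ samples, where $K=\overline N(\lambda\epsilon/4)$ in the first case and $K=M(\epsilon/4)\overline N(\epsilon/4)$ in the second. The combinatorics of shattering is needed only for the assertion that mentions the VC dimension.
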